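# The Price of Causality in Recycling Gradients for Multi-level Monte Carlo Variational Inference

Claude

*Autonomous unpublished manuscript*

# Abstract

Monte Carlo variational inference needs a gradient estimate at every iterate. Its multi-level version saves samples by linking each iterate to the previous one through shared random numbers. This chain is only one of many ways to recycle. Every method used inside an optimizer is also *causal*: it must answer before it sees the next iterate.

We ask how many gradient evaluations causality costs. For every finite set of iterates with given variance bounds, we determine two quantities up to universal constants. The first is the minimax cost when all iterates are available at once. The second is the minimax causal cost in the worst order, for sampling plans that do not depend on the observed values. The first is governed by electrical networks and the second by multi-scale packings. One explicit online algorithm attains the second on every set.

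If the gradient noise is mean-square Hölder with exponent $\beta$, this algorithm is within a factor $O(\min\{(1-\beta)^{-1},\log T\})$ of every estimator with hindsight, on every trajectory of $T$ iterates and in every dimension. The factor is sharp for value-independent plans. For unrestricted causal estimators and $\beta=1$, we prove a lower bound of order $\log\log T$. Thus causality has a bounded price exactly when $\beta<1$.

# Chapter 1. Introduction

This chapter presents the question in Section 1.1, the results in Section 1.2, and the outline in Section 1.3.

## 1.1 Recycling and Causality

A reparameterized gradient $g_\lambda(\epsilon)$ can be evaluated at two parameters with the same random variable $\epsilon$. If the parameters are close, the difference has small variance. Fujisawa [10] and Fujisawa and Sato [11] used this to treat the iterates of an optimizer as the levels of a multi-level Monte Carlo (MLMC) method, and they optimized the sample size at each level.

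Their construction differs from ordinary MLMC in two respects. The levels form an arbitrary geometric set, so consecutive iterates need not be the best pairs to compare. Moreover, the levels arrive one at a time, and each needs an answer on arrival. This suggests our question:

> What is the best way to recycle along a trajectory, and how much is lost because later iterates cannot help earlier ones?

## 1.2 Contribution of This Paper

Let $\delta$ be the required root mean squared error at each of $T$ iterates. We use two geometric quantities, $S$ and $\gamma$, defined in Chapter 3.

1. With hindsight, the minimax cost over all estimators has order $S^2/\delta^2+T$ (Theorem 3.1). This is our benchmark.
2. A causal algorithm has cost $O(\gamma^2/\delta^2+T)$ in every order (Theorem 3.2). Every set has an order in which no value-independent causal plan does better (Theorem 3.3).
3. The algorithm loses a factor $O(\min\{(1-\beta)^{-1},\log T\})$ against the benchmark (Theorem 3.4). A planar grid gives the lower bounds stated in the abstract (Theorem 3.5).

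Earlier guarantees for recycling are expressed through the length of the trajectory. Our bound implies those mean squared error guarantees and can be polynomially smaller (Corollary 3.1).

## 1.3 Organization of This Paper

Chapter 2 sets up the problem and reviews related work. Chapter 3 gives the algorithm and the theorems, which are proved in Chapter 4. Chapter 5 lists what remains open.

# Chapter 2. Background and Related Work

We define the model in Section 2.1, discuss earlier results in Section 2.2, and collect notation in Section 2.3.

## 2.1 Background

### 2.1.1 Multi-level Reparameterized Gradient

Let $\Lambda=\{\lambda_1,\dots,\lambda_T\}$ be distinct iterates, and let $G_\lambda=\mathbb E[g_\lambda(\epsilon)]\in\mathbb R^d$ be the gradient of the evidence lower bound. Add a formal root $o$ with $g_o\equiv0$, and put $X=\Lambda\cup\{o\}$. For a random vector $Y$, write $\mathbb V[Y]=\mathbb E\|Y-\mathbb EY\|^2$.

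**Assumption 2.1** (Variance Metric). *A metric $\rho$ is given such that*
$$\mathbb V[g_x(\epsilon)-g_y(\epsilon)]\le\rho(x,y)^2\qquad(x,y\in X).$$

An *instance* is any family $(g_x)$ satisfying this assumption. Note that $\rho(\lambda,o)^2$ bounds the variance of a single gradient.

A *link* from $x$ to $y$ with $N$ seeds is the average of $g_x-g_y$ over $N$ fresh copies of $\epsilon$. It costs at most $2N$ evaluations and has variance at most $\rho(x,y)^2/N$.

The estimator of [10] sums the links of the chain $\lambda_t\to\dots\to\lambda_1\to o$. With $\lambda_0=o$, put
$$\ell=\sum_{t=1}^T\rho(\lambda_t,\lambda_{t-1}),\qquad D=\max_t\rho(\lambda_t,o).$$
Applied to these variance bounds, the allocation of [10, Theorem 3.1] reaches total variance $\delta^2$ at a cost of order $\ell^2/\delta^2+T$.

### 2.1.2 Estimators and Their Cost

An estimator has access to independent seeds $\epsilon_1,\epsilon_2,\dots$, which it handles only through their indices. In one *evaluation* it chooses an iterate $x$ and an index $i$, old or new, and observes $g_x(\epsilon_i)$. It may be randomized, adaptive, biased and nonlinear.

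An estimator is *$\delta$-accurate* if $\mathbb E\|\widehat G_x-G_x\|^2\le\delta^2$ for every $x\in\Lambda$ and every instance. Its *cost* is the supremum over instances of its expected number of evaluations.

**Definition 2.1** (Causal and Planned Estimators). *An estimator is* causal *if, for each $t$, it outputs $\widehat G_{\lambda_t}$ before evaluating any later iterate. It is* planned *if its schedule of evaluations does not depend on the observed values. The schedule may be random and may depend on the iterates.*

Let $\mathsf N_{\rm off}$, $\mathsf N_{\rm causal}$ and $\mathsf N_{\rm plan}$ be the infimal costs of $\delta$-accurate estimators that are, respectively, unrestricted, causal, and both causal and planned. Then
$$\mathsf N_{\rm off}\le\mathsf N_{\rm causal}\le\mathsf N_{\rm plan}.$$
These infima allow estimators designed for the given sequence. Our algorithm needs no advance knowledge of it. The sequence is deterministic until Section 3.5.

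## 2.2 Related Work

### 2.2.1 Recursive Estimators

The chain is also the inner loop of SARAH [20]. SPIDER [8] restarts it, and STORM [6] damps it. Dharangutte and Musco [7] used damping for dynamic trace estimation. Gokhale, Khodak and Silwal [14] recently obtained a path-length bound for slowly varying sequences with unequal steps. In our notation, restarting or damping leads to a cost of order $D\ell/\delta^2+T$.

### 2.2.2 Optimal Sample Allocation

Heinrich and Sindambiwe [16] studied the complexity of multi-level parametric integration on cubes, and Giles [13] gave the standard allocation rule. For known covariances, Schaden and Ullmann [21] and Croci, Willcox and Wright [5] optimized over linear unbiased estimators.

Estimation from a network of differences, and its relation to effective resistance, are known [1, 12, 23]. The upper bound in Theorem 3.1 uses that method. The lower bound shows that it is minimax among all estimators. None of these works imposes causality.

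### 2.2.3 Majorizing Measures and Online Networks

The duality behind $S$ is of the kind used for Lipschitz summing operators [9]. The quantity $\gamma$ is modeled on majorizing measures for processes with second-moment increment bounds [22, 2]. Bednorz [3] showed that such measures characterize sample boundedness when some power $\rho^p$, $p>1$, is still a metric; see also [4]. Lemma 3.1 is a quantitative version of that phenomenon for packings, and its random bump construction comes from this literature.

The hubs in our algorithm are inspired by online buy-at-bulk network design [15]. Coarse-to-fine orders are standard in lower bounds for online Steiner trees [17]. To our knowledge, the characterization of causal cost and the bounds on the price of causality are new.

**Table 2.1:** Order of the cost, omitting the additive term $T$.

| Method | Cost | Causal | Optimality on every set of iterates |
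|---|---|---|---|
| Chain [10, 11] | $\ell^2/\delta^2$ | Yes | No |
| Restart or damping [7, 8, 14] | $D\ell/\delta^2$ | Yes | No |
| Network of differences | $S^2/\delta^2$ | No | Theorem 3.1 |
| This work | $\gamma^2/\delta^2$ | Yes | Theorems 3.3 and 3.4 |

## 2.3 Notation

We write $B(x,r)$ for the closed ball in $(X,\rho)$, and $r_j=16^j$ for $j\in\mathbb Z$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Each pair $e=\{x,y\}\subset X$ has a fixed orientation, and we put $\rho_e=\rho(x,y)$ and $\nabla_ef=f(x)-f(y)$.

# Chapter 3. Causal Recycling

Section 3.1 establishes the benchmark. Sections 3.2 and 3.3 derive the algorithm, and Sections 3.4 and 3.5 analyze it.

## 3.1 Recycling with Hindsight

For conductances $c_e\ge0$ and functions $f:X\to\mathbb R$ with $f(o)=0$, let $\mathcal E_c(f)=\sum_ec_e(\nabla_ef)^2$. The effective resistance between $x$ and $o$ is $R_c(x)=\sup_f f(x)^2/\mathcal E_c(f)$.

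**Definition 3.1** (Network Size).
$$S^2=\min\Big\{\sum_ec_e\rho_e^2:\ c\ge0,\ R_c(x)\le1\text{ for all }x\in\Lambda\Big\}.\tag{3.1}$$

**Theorem 3.1** (Minimax Cost with Hindsight). *For every $(X,\rho)$ and $\delta>0$,*
$$\max\Big\{\frac{S^2}{\delta^2},\,T\Big\}\le\mathsf N_{\rm off}\le\min\Big\{\frac{4S^2}{\delta^2}+T,\ \frac{2S^2}{\delta^2}+T(T+1)\Big\}.$$

*Proof.* See Section 4.1. □

## 3.2 Key Idea

An optimal network may connect an iterate to the root through iterates that arrive later. A causal estimator cannot use these connections. In a bad order, each cluster of iterates arrives before its surroundings, so the estimator has to cross an empty region at every scale. The next quantity measures the cost of these crossings.

**Definition 3.2** (Packing Size). *A* packing *is a sequence of sets $F_j\subset\Lambda$, $j\in\mathbb Z$, such that the points of $F_j\cup\{o\}$ are pairwise more than $8r_j$ apart. Define*
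$$\gamma=\sup\ \sum_{j\in\mathbb Z}r_j\sum_{v\in F_j}\sqrt{\pi(B(v,r_j))},\tag{3.2}$$
*where the supremum is over packings and probability measures $\pi$ on $\Lambda$.*

Our algorithm places a mass on each new iterate. It then connects the iterate to the root through shared *hubs*, one at each scale. The number of seeds on a link grows like the square root of the nearby mass, so regions that are used repeatedly receive more accurate links.

## 3.3 Algorithm Derivation

Given masses $\mu_1,\dots,\mu_t>0$, put
$$m_j(t)=\sum_{s\le t:\ \rho(\lambda_s,\lambda_t)\le r_j}\mu_s,\qquad J_t=\max\{j:16r_j<\rho(\lambda_t,o)\}.$$
When $\lambda_t$ arrives, we choose $\mu_t$ by solving
$$\sum_{j\le J_t}\frac{r_j}{\sqrt{m_j(t)}}=1.\tag{3.3}$$
Small balls around $\lambda_t$ contain no earlier iterate. The left side therefore decreases continuously from $\infty$ to $0$ as $\mu_t$ increases, and the solution is unique.

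A hub is a stored iterate with a *type* $(j,w)$. Here $j$ is its scale, and its weight $w$ is an integer power of $32$. One iterate may carry several hubs. Let $j_0$ be the largest integer with $32r_{j_0}\le\delta$.

**Algorithm 1** Causal Recycling

On arrival of $x=\lambda_t$, let $\mathrm{Find}(j,w)$ return a hub of type $(j,w)$ within distance $16r_j$ of $x$, creating one at $x$ if none exists.

1. Compute $J=J_t$ and solve (3.3).
2. If $J<j_0$, output a one-seed link from $x$ to $o$ and skip the remaining steps.
3. For $j_0\le j\le J$, let $\hat w_j$ be the largest integer power of $32$ not exceeding $\sqrt{m_j(t)}$. Set $w_{j_0}=\hat w_{j_0}$, and $w_j=\min\{\hat w_j,32w_{j-1}\}$ for $j>j_0$.
4. Set $h_{j_0}=\mathrm{Find}(j_0,w_{j_0})$ and create a one-seed link from $x$ to $h_{j_0}$.
5. For $j=j_0,\dots,J-1$: if $h_j$ already has a link to a hub of type $(j+1,w_{j+1})$, call that hub $h_{j+1}$. Otherwise set $h_{j+1}=\mathrm{Find}(j+1,w_{j+1})$ and create a link from $h_j$ to it.
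6. Create a link from $h_J$ to $o$ unless one exists.
7. Output the sum of the links along $x\to h_{j_0}\to\dots\to h_J\to o$.

Every link leaving a hub of type $(j,w)$ uses
$$N(j,w)=\lceil 2^{24}r_jw/\delta^2\rceil\tag{3.4}$$
seeds. Its value is computed once and stored. We have not optimized the constants.

## 3.4 Theoretical Analysis

### 3.4.1 Sample-size Analysis

**Theorem 3.2** (Cost of Causal Recycling). *On every sequence, Algorithm 1 is causal, planned, unbiased and $\delta$-accurate. It uses at most $2T+O(\gamma^2/\delta^2)$ evaluations.*

*Proof.* See Section 4.2. □

**Theorem 3.3** (Optimality on Every Set). *For every $(X,\rho)$ and $\delta>0$, some order of $\Lambda$ has $\mathsf N_{\rm plan}\ge\gamma^2/(768\delta^2)$. Consequently,*
$$\max_{\text{orders of }\Lambda}\mathsf N_{\rm plan}\asymp\frac{\gamma^2}{\delta^2}+T.$$

*Proof.* See Section 4.3. □

**Corollary 3.1** (Comparison with Path Length). *We always have $\gamma^2\le D\ell\le\ell^2$. If $\rho(\lambda_s,\lambda_t)=\sqrt{|s-t|/T}$ for $0\le s,t\le T$, then $\ell^2=T$ and $D\ell=\sqrt T$, whereas $\gamma^2\lesssim\log^2(2T)$.*

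*Proof.* By the Cauchy–Schwarz inequality, scale $j$ contributes at most $r_j\sqrt{|F_j|}$ to (3.2). The set $F_j$ is empty unless $r_j<D/8$. Since the trajectory visits all of $F_j$, we have $|F_j|\le\ell/(8r_j)$. Summing a geometric series proves the first claim. In the example, use $|F_j|\le\min\{T,r_j^{-2}\}$. □

The example has the distances of a random walk with orthogonal steps.

### 3.4.2 Price of Causality

**Assumption 3.1** (Hölder Exponent). *For some $\beta\in(0,1]$, the function $\rho^{1/\beta}$ is a metric on $X$.*

Every metric satisfies this with $\beta=1$. The basic example for general $\beta$ is
$$\rho(\lambda,\lambda')=K\|\lambda-\lambda'\|^\beta,\qquad\rho(\lambda,o)=K(a+\|\lambda-\lambda_1\|)^\beta,$$
with $a,K>0$. The value $\beta=1/2$ is natural for ReLU models, where a step of size $h$ typically changes an activation with probability of order $h$.

Put $\kappa=\min\{(1-\beta)^{-1},\,1+\log T\}$.

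**Lemma 3.1** (Comparison of the Two Sizes). *Under Assumption 3.1, $\gamma^2\lesssim\kappa S^2$.*

*Proof.* See Section 4.4. □

**Theorem 3.4** (Competitive Ratio). *Under Assumption 3.1, the cost of Algorithm 1 is $O(\kappa)\cdot\mathsf N_{\rm off}$ for every sequence and every $\delta>0$.*

*Proof.* Combine Theorem 3.2, Lemma 3.1 and the lower bound of Theorem 3.1. □

**Theorem 3.5** (Lower Bounds on the Price). *Let $m$ be a sufficiently large integer, $\beta\in[1-1/m,1]$ and $\delta\le1$. There is a set $X\subset\mathbb R^2$ with $T=9^m$ and $\rho(x,y)=\|x-y\|^\beta$ such that:*

1. *in one order, $\mathsf N_{\rm plan}\gtrsim m\,\mathsf N_{\rm off}$;*
2. *in another order, $\mathsf N_{\rm causal}\gtrsim(\log m)\,\mathsf N_{\rm off}$.*

*Proof.* See Section 4.5. □

Here $\kappa\asymp m$, so Theorem 3.4 is sharp for planned estimators. Part 2 shows that the price is unbounded at $\beta=1$ even if sample sizes are chosen from the observed values.

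## 3.5 Iterates That Depend on the Estimates

Inside an optimizer, each iterate depends on earlier estimates. The cost bound of Theorem 3.2 still holds, because it holds for every realized sequence. With light tails, accuracy also survives, at a logarithmic loss. At a repeated iterate we return the earlier answer.

**Proposition 3.1** (Accuracy under Feedback). *Let $\rho$ be defined on the whole parameter space and the root. Put $Z_x=g_x(\epsilon)-G_x$, and suppose that $\mathbb E\exp(\|Z_x-Z_y\|^2/\rho(x,y)^2)\le e$ for $x\ne y$. Let each $\lambda_t$ be any measurable function of the past. For $\eta\in(0,1)$, with probability at least $1-\eta$, Algorithm 1 satisfies*
$$\|\widehat G_{\lambda_t}-G_{\lambda_t}\|\lesssim\delta\sqrt{H_t\log(2tH_t/\eta)}\quad\text{for all }t,$$
*where $H_t=1+\log(1+\max_{s\le t}\rho(\lambda_s,o)/\delta)$.*

*Proof.* See Section 4.6. □

# Chapter 4. Proofs

The lower bounds use scalar instances, placed in the first coordinate, and two standard facts about $\delta$-accurate estimators.

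**(F1)** On the zero instance, every iterate is evaluated almost surely. Otherwise, add a large constant at an iterate that is missed with positive probability. This preserves Assumption 2.1 and makes the error arbitrarily large.

**(F2)** Suppose that $G_x$ differs by $\Delta$ between two instances, while the two laws of $\widehat G_x$ have total variation distance at most $1/2$. Then $\Delta^2\le16\delta^2$. Indeed, the test that selects the nearer mean has error probabilities summing to at least $1/2$. By Markov's inequality, each is at most $4\delta^2/\Delta^2$.

## 4.1 Proof of Theorem 3.1

Let $c$ attain (3.1). Write $\mathcal E_c(f)=f^\top L_cf$, where $L_c$ is a positive definite matrix indexed by $\Lambda$. Let $\mathbf e_x$ be the coordinate vector of $x$, and put $\phi_x=L_c^{-1}\mathbf e_x$ with $\phi_x(o)=0$. For every $f$ vanishing at $o$,
$$\sum_ec_e\nabla_e\phi_x\nabla_ef=f(x),\qquad\mathcal E_c(\phi_x)=\phi_x(x)=R_c(x).\tag{4.1}$$

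**Upper bounds.** Suppose that, for the pairs with $c_e>0$, we have uncorrelated unbiased estimates $Y_e$ of $\nabla_eG$ with $\mathbb V[Y_e]\le\delta^2/c_e$. By (4.1), the estimator $\widehat G_x=\sum_ec_e(\nabla_e\phi_x)Y_e$ is unbiased and has variance at most $\delta^2R_c(x)\le\delta^2$.

Links with $\lceil c_e\rho_e^2/\delta^2\rceil$ seeds provide such estimates. Their total cost is at most $2S^2/\delta^2+T(T+1)$.

Alternatively, evaluate one pilot seed at all $T$ iterates, obtaining values $\tilde g$. Put $\nu_e=2c_e\rho_e^2/\delta^2$. Independently round each $\nu_e$ to a neighboring integer $M_e$ with mean $\nu_e$, so that $\mathbb V[M_e]\le\nu_e$. With fresh seeds, set
$$Y_e=\nabla_e\tilde g+\frac1{\nu_e}\sum_{i=1}^{M_e}\big(\nabla_eg(\epsilon_{e,i})-\nabla_e\tilde g\big).$$
Given the pilot, these estimates are independent and unbiased, with variances at most $(\rho_e^2+\|\nabla_e\tilde g-\nabla_eG\|^2)/\nu_e$. Hence they are uncorrelated and $\mathbb V[Y_e]\le2\rho_e^2/\nu_e=\delta^2/c_e$. The expected cost is at most $T+4S^2/\delta^2$.

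**Lower bound.** The bound $T$ follows from (F1).

Problem (3.1) is convex and strictly feasible, and $\partial R_c(x)/\partial c_e=-(\nabla_e\phi_x)^2$. The Karush–Kuhn–Tucker conditions give multipliers $u_x\ge0$, vanishing unless $R_c(x)=1$, such that
$$\sum_xu_x(\nabla_e\phi_x)^2\le\rho_e^2,$$
with equality when $c_e>0$. Multiplying by $c_e$ and summing gives $\sum_xu_x=S^2$.

Define $\pi_x=u_x/S^2$ and $b(y)=(\sqrt{u_x}\,\phi_x(y))_{x\in\Lambda}\in\mathbb R^T$. Then
$$b(o)=0,\qquad\|b(y)-b(y')\|\le\rho(y,y'),\qquad\sum_x\sqrt{\pi_x}\,\langle b(x),\mathbf e_x\rangle=S.$$
Thus $g_y(\epsilon)=\langle b(y),\theta+\epsilon\rangle$, with $\epsilon\sim\mathcal N(0,I_T)$, is an instance for every $\theta\in\mathbb R^T$. Give $\theta$ the prior $\mathcal N(0,\sigma^2I_T)$.

Suppose that the estimator stops after $n$ evaluations. Let $\Pi_i$ be the orthogonal projection onto the span of those $b(y)$ for which seed $i$ was evaluated at $y$. The observations reveal exactly the vectors $\Pi_i(\theta+\epsilon_i)$. The queries and the stopping decision depend only on earlier observations and independent randomness, so they add no factor involving $\theta$ to the likelihood. The posterior is therefore Gaussian with precision
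$$P=\sigma^{-2}I_T+\sum_i\Pi_i,\qquad\operatorname{tr}P\le T\sigma^{-2}+n.$$
By the Cauchy–Schwarz inequality,
$$S^2\le\Big(\sum_x\pi_x\,b(x)^\top P^{-1}b(x)\Big)\operatorname{tr}P.$$
The first factor is the $\pi$-average of the posterior variances of the $G_x$, so its expectation is at most $\delta^2$. Jensen's inequality gives $\delta^2\ge S^2/(T\sigma^{-2}+\mathbb En)$. Since $\mathbb En$ is at most the cost, letting $\sigma\to\infty$ completes the proof. □

## 4.2 Proof of Theorem 3.2

The hubs, links and sample sizes depend only on $\delta$ and on distances among the root and the iterates seen so far. Hence the algorithm is causal and planned. Its output is unbiased by telescoping.

**Step 1: lengths of links.** We claim that every constructed path satisfies $\rho(x,h_j)\le20r_j$, and that every link leaving a hub of scale $j$ has length at most $276r_j$.

We use induction over the operations of the algorithm. The first hub is within $16r_{j_0}$ of $x$. A new link from $h_j$ ends within $16r_{j+1}$ of $x$; for a link to $o$, this follows from the definition of $J$. Its length is therefore at most $20r_j+16r_{j+1}=276r_j$. After following an old or new link, the distance from $x$ is at most $296r_j\le20r_{j+1}$. This proves the claim.

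**Step 2: accuracy.** The recursion for the weights gives $1/w_j=\max_{j_0\le i\le j}32^{i-j}/\hat w_i$. By (3.3),
$$\sum_{j=j_0}^J\frac{r_j}{w_j}\le\sum_{i=j_0}^J\frac{r_i}{\hat w_i}\sum_{k\ge0}2^{-k}\le64.\tag{4.2}$$
The links on a path use independent seeds. The first link has variance at most $(16r_{j_0})^2\le\delta^2/4$, including in the case $J<j_0$. By (3.4) and (4.2), the other links have total variance at most $276^2\cdot64\cdot2^{-24}\delta^2<\delta^2/2$. Thus the algorithm is $\delta$-accurate.

**Step 3: total mass.** Let $\mu$ be the measure with mass $\mu_t$ at $\lambda_t$, and put $M=\mu(\Lambda)$. We show that
$$\sqrt M\le2^{11}\gamma.\tag{4.3}$$

For $j\le J_t$, call $(t,j)$ *regular* if $m_j(t)\le1024\,m_{j-1}(t)$. Any other term of (3.3) is less than half of the preceding term. Hence the regular terms sum to at least $1/2$ for each $t$, and
$$M\le2\sum_jr_j\sum_{t:\,(t,j)\text{ regular}}\frac{\mu_t}{\sqrt{m_j(t)}}.\tag{4.4}$$

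Fix $j$ and partition its regular indices greedily. Select a remaining index $t$ with the largest $m_j(t)$. Remove the set $U$ of remaining indices $s$ with $\rho(\lambda_s,\lambda_t)\le r_j/2$, and repeat.

The iterates indexed by $U$ are within $r_j$ of one another. Thus $m_j(s)\ge\sum_{s'\in U,\,s'\le s}\mu_{s'}$ for $s\in U$. Comparison with $\int u^{-1/2}\,du$ gives
$$\sum_{s\in U}\frac{\mu_s}{\sqrt{m_j(s)}}\le2\Big(\sum_{s\in U}\mu_s\Big)^{1/2}\le2\sqrt{m_j(\max U)}\le2\sqrt{m_j(t)}\le64\sqrt{\mu(B(\lambda_t,r_{j-1}))}.$$
The last step uses regularity. The selected iterates and $o$ are pairwise more than $r_j/2=8r_{j-1}$ apart, so the selected iterates can serve as $F_{j-1}$ in a packing. Applying (3.2) with $\pi=\mu/M$ to (4.4) yields $M\le2\cdot16\cdot64\,\gamma\sqrt M$. This is (4.3).

**Step 4: total weight of the hubs.** A hub of type $(j,w)$ at $v$ satisfies $w\le\sqrt{\mu(B(v,r_j))}$ and $\rho(v,o)>16r_j$. Two hubs of the same type are more than $16r_j$ apart.

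At scale $j$, select a remaining hub of largest weight $w$. Remove all hubs of that scale within $8r_j$ of it, and repeat. Each round removes at most one hub of each weight, and hence total weight at most $2w$. The selected locations form a packing. Therefore
$$\sum_{\text{hubs}}r_jw\le2\gamma\sqrt M\le2^{12}\gamma^2.\tag{4.5}$$

**Step 5: number of evaluations.** Since $\hat w_j$ is nondecreasing in $j$, we have $w_{j+1}\in\{w_j,32w_j\}$. Each hub thus has at most three outgoing links, counting the link to $o$.

By (4.2), every hub has $w\ge r_j/64$. Also $r_j\ge r_{j_0}>\delta/512$. The number inside the ceiling in (3.4) therefore exceeds one, and $N(j,w)\le2^{25}r_jw/\delta^2$. By (4.5), the links leaving hubs cost $O(\gamma^2/\delta^2)$ in total. The one-seed links cost at most $2T$. □

## 4.3 Proof of Theorem 3.3

Fix $\pi$ and a packing with finitely many nonempty scales. Such choices approach the supremum (3.2). Since there are finitely many orders, it suffices to prove the bound with $\gamma$ replaced by the value of this choice.

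**Step 1: the order.** We construct successively coarser partitions of $X$ into ordered blocks, starting from singletons. After scale $j$, all blocks will have diameter at most $8r_j$.

Before scale $j$, the blocks have diameter at most $8r_{j-1}<r_j$. For $v\in F_j$, let $C$ be the union of the blocks meeting $B(v,r_j)$, and let $C^+$ be the union of those meeting $B(v,3r_j)$. Then
$$B(v,r_j)\subset C\subset B(v,2r_j),\qquad B(v,3r_j)\subset C^+\subset B(v,4r_j).$$
The sets $C^+$ at this scale are disjoint and do not contain $o$. Merge each $C^+$ into one block by concatenating its blocks, with those in $C$ first. After the last scale, concatenate all blocks and delete $o$.

Call each $C$ a *cluster*, indexed by $(v,j)$, and put $r_C=r_j$. The construction has three properties.

- **(a)** Every point of $C$ precedes every point of $C^+\setminus C$.
- **(b)** Every point outside $C^+$ is at distance more than $r_C$ from $C$.
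- **(c)** Two distinct clusters that intersect have different scales. If $C_1$ has the smaller scale and $C_2$ the larger, then $C_1^+\subset C_2$.

**Step 2: information in a plan.** Consider a $\delta$-accurate causal planned estimator of cost $n$. For a seed, let $A$ be the set of iterates at which it is ever evaluated. Group the clusters meeting $A$ into *classes* with the same intersection with $A$.

By (c), any two of these intersections are nested or disjoint. Hence there are at most $2|A|$ classes. The clusters in one class are nested and have distinct scales. Let $r^*_C(A)$ be the largest value of $r_{C'}$ over clusters $C'$ in the class of $C$, and put
$$I_C=\mathbb E\sum_{\text{seeds}:\ A\cap C\ne\emptyset}\frac{r_C}{r^*_C(A)}.$$
The ratios in one class sum to at most $16/15$. Therefore
$$\sum_CI_C\le3n.\tag{4.6}$$
Also $I_C>0$ by (F1). These numbers do not depend on the instance, because the estimator is planned.

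**Step 3: instances for one iterate.** Fix an iterate $x$ lying in some cluster. Let $\psi_C(y)=(1-\rho(y,C)/r_C)_+$. With independent standard normal variables $\epsilon_C$, set
$$g_y(\epsilon)=\frac12\sum_{C\ni x}r_C\psi_C(y)(\theta_C+\epsilon_C).$$

We verify Assumption 2.1 for a pair $y,y'$ at distance $s$. By (c), the sets $C^+\setminus C$ with $x\in C$ are disjoint. At most two of them contain $y$ or $y'$, and for these clusters $r_C|\psi_C(y)-\psi_C(y')|\le s$. For any other cluster with a nonzero increment, one point is in $C$ and the other is outside $C^+$. Then $r_C<s$ by (b). The variance of the increment is thus at most $\frac14(2+\frac{256}{255})s^2\le s^2$.

By (a) and (b), $\psi_C=\mathbf 1_C$ on every iterate up to and including $x$, whenever $x\in C$. By causality, all observations from a seed before the output at $x$ are therefore functions of the class sums
$$\sum_{C\ni x,\ C\text{ in the class}}r_C(\theta_C+\epsilon_C).$$
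If $C\ni x$, then the largest cluster in its class also contains $x$. For a nonempty class sum, the Kullback–Leibler divergence between the parameters $\theta$ and $0$ is thus
$$\frac{(\sum r_C\theta_C)^2}{2\sum r_C^2}\le\frac{(\sum r_C)(\sum r_C\theta_C^2)}{2(r^*)^2}\le\sum\frac{r_C}{r^*}\theta_C^2,$$
where $r^*$ is the common value of $r^*_C(A)$ on the class. The class sums are independent. Summing over classes and seeds and averaging over the plan bounds the total divergence by $\sum_{C\ni x}I_C\theta_C^2$.

Put $W(x)=\sum_{C\ni x}r_C^2/I_C$ and choose $\theta_C=r_C/(2I_C\sqrt{W(x)})$. The divergence is at most $1/4$, so Pinsker's inequality bounds the total variation distance by $1/2$. The mean at $x$ changes by $\sqrt{W(x)}/4$. By (F2), $W(x)\le256\delta^2$.

**Step 4: averaging.** Put $W(x)=0$ for iterates in no cluster. The Cauchy–Schwarz inequality and (4.6) give
$$\Big(\sum_Cr_C\sqrt{\pi(C)}\Big)^2\le\Big(\sum_CI_C\Big)\sum_x\pi(x)W(x)\le768\,n\delta^2.$$
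Each cluster contains its ball $B(v,r_j)$, so the lower bound follows. Theorems 3.1 and 3.2 give the two-sided statement. □

## 4.4 Proof of Lemma 3.1

Let $c$ attain (3.1). Every $f$ vanishing at $o$ satisfies $\max_xf(x)^2\le\mathcal E_c(f)$. Hence a random function $Z$ with $Z(o)=0$ and $\mathbb E(\nabla_eZ)^2\le K^2\rho_e^2$ for all $e$ satisfies
$$\mathbb E\max_xZ(x)^2\le K^2S^2.\tag{4.7}$$
Taking $Z=\rho(\cdot,o)$ gives $D\le S$.

Fix $\pi$ and a packing with finitely many nonempty scales, discarding balls of zero mass. Draw $\tau\sim\pi$ and define
$$\psi_{v,j}(y)=\min\{1,(3-\rho(y,v)/r_j)_+\},\qquad Z_j(y)=r_j\sum_{v\in F_j}\frac{\mathbf 1\{\tau\in B(v,r_j)\}}{\sqrt{\pi(B(v,r_j))}}\,\psi_{v,j}(y).$$
The sum $Z=\sum_jZ_j$ vanishes at $o$, and $\mathbb EZ(\tau)$ equals the sum in (3.2).

Fix $e=\{y,y'\}$ and put $s=\rho_e$. The bumps at one scale have disjoint supports, so
$$\mathbb E(\nabla_eZ_j)^2=r_j^2\sum_{v\in F_j}(\nabla_e\psi_{v,j})^2\le2r_j^2.$$
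By Minkowski's inequality, the scales with $r_j<2s$ contribute at most $4s$ to the $L^2$ norm of $\nabla_eZ$.

Now let $r_j\ge2s$. If $\nabla_e\psi_{v,j}\neq0$, then both $\rho(y,v)$ and $\rho(y',v)$ lie in $(1.5r_j,3.5r_j)$. This happens for at most one $v\in F_j$. Moreover, $\nabla_eZ_j\ne0$ forces $\rho(y,\tau)\in(0.5r_j,4.5r_j)$. These intervals are disjoint for different $j$, so the increments at these scales are orthogonal.

The triangle inequality for $\rho^{1/\beta}$ and the mean value theorem for $u\mapsto u^\beta$ give
$$r_j|\nabla_e\psi_{v,j}|\le|\rho(y,v)-\rho(y',v)|\le s(s/r_j)^{1/\beta-1}\le s(s/r_j)^{1-\beta}.$$
These scales therefore contribute a second moment of at most $Qs^2$, where $Q$ is the number of nonempty scales. If $\beta<1$, we may instead take
$$Q=\sum_{k\ge0}256^{-k(1-\beta)}\le\frac2{1-\beta}.$$
By (4.7), $\mathbb EZ(\tau)\le(4+\sqrt Q)S$. This proves $\gamma^2\lesssim S^2/(1-\beta)$.

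For the other bound, the scales with $r_j\le D/\sqrt T$ contribute at most $\sum r_j\sqrt T\le2D\le2S$ to (3.2). At most $1+\log T$ other scales are nonempty. Applying the argument above to those scales gives $\gamma^2\lesssim(1+\log T)S^2$. □

## 4.5 Proof of Theorem 3.5

Let $\Lambda$ be the set of centers of the unit cells of $[0,3^m]^2$, and let $o=(-\frac12,\frac12)$. Nonzero Euclidean distances lie in $[1,2\cdot3^m]$. Thus
$$\tfrac16\|x-y\|\le\|x-y\|^\beta\le\|x-y\|.$$
The lower bounds on cost below hold for every $\delta>0$. By rescaling instances, it therefore suffices to treat $\beta=1$.

**Cost with hindsight.** In a $k\times k$ grid with unit conductances, the resistance between opposite corners is $O(\log k)$ [19, Chapter 9]. Any two vertices of our grid can be joined by at most four diagonals of square subgrids and two edges. By monotonicity and the triangle inequality for resistance, all resistances in our grid are $O(m)$.

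Attach $o$ to its nearest vertex and give every edge a conductance of order $m$. This shows that $S^2\lesssim mT$. For $\delta\le1$, Theorem 3.1 gives
$$\mathsf N_{\rm off}\lesssim mT/\delta^2.\tag{4.8}$$

**Part 1.** Let $\pi$ be uniform. Whenever $1\le r_j\le3^m/100$, take for $F_j$ a sublattice of spacing $9r_j$, keeping the points at distance more than $8r_j$ from the boundary. Then $|F_j|\gtrsim T/r_j^2$ and $\pi(B(v,r_j))\gtrsim r_j^2/T$. Each such scale contributes $\gtrsim\sqrt T$ to (3.2), so $\gamma^2\gtrsim m^2T$. Now apply Theorem 3.3 and (4.8).

**Part 2.** Let $X_i$ be the set of centers of the triadic squares of side $3^i$, so that $X_m\subset\dots\subset X_0=\Lambda$. List $X_m$ first, then the rest of $X_{m-1}$, and so on. Consider any $\delta$-accurate causal estimator of cost $n$. Let $n_i$ be its expected number of evaluations in $X_i\setminus X_{i+1}$ on the zero instance.

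Fix $j$. For $j<i<m$, let $\mathcal Q_i$ consist of the triadic squares of side $3^i$ that are not the middle child of their parent. These squares contain no point of $X_{i+1}$. For $Q\in\mathcal Q_i$, let $Q^\circ$ be its middle child, which has side $s_Q=3^{i-1}$. Let $N_Q$ be the expected number of evaluations in $Q\cap X_j$ on the zero instance. Then $N_Q\ge1$ by (F1), and
$$\sum_{Q\in\mathcal Q_i}N_Q\le n_j+\dots+n_i,\qquad\sum_{Q\in\mathcal Q_i}s_Q^2=\frac{8T}{81}.\tag{4.9}$$

Fix $x\in X_j$ and consider those squares for which $x\in Q^\circ$. Put $W(x)=\sum s_Q^2/N_Q$. If $W(x)>0$, define
$$p_Q=\frac{s_Q^2}{2W(x)N_Q^2},\qquad f_Q(y)=\big(s_Q-\operatorname{dist}_\infty(y,Q^\circ)\big)_+.$$
We have $\sum p_Q\le\sum p_QN_Q=1/2$. Let each seed select $Q$ with probability $p_Q$, in which case $g_y=f_Q(y)/\sqrt{p_Q}$. With the remaining probability, let $g_y=0$ for all $y$.

The functions $f_Q$ are 1-Lipschitz and vanish outside $Q$. Their gradients are supported on the rings $Q\setminus Q^\circ$, which have disjoint interiors. Integrating along segments gives $\sum_Q|f_Q(y)-f_Q(y')|\le\|y-y'\|$. Hence $\mathbb E(g_y-g_{y'})^2\le\|y-y'\|^2$, and we have an instance. Its mean at $x$ is $\sum s_Q\sqrt{p_Q}=\sqrt{W(x)/2}$.

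Run the estimator on this instance and on the zero instance with the same internal randomness. The runs agree until a seed is evaluated inside its selected square. The zero run is independent of the selections, and it evaluates only points of $X_j$ before the output at $x$. By a union bound, the two outputs differ with probability at most $\sum p_QN_Q=1/2$. Thus (F2) gives $W(x)\le32\delta^2$.

A uniform point of $X_j$ lies in $Q^\circ$ with probability $s_Q^2/T$. Averaging over $x$, and then using the Cauchy–Schwarz inequality and (4.9), gives
$$32\delta^2\ge\sum_{i=j+1}^{m-1}\sum_{Q\in\mathcal Q_i}\frac{s_Q^4}{TN_Q}\ge\Big(\frac8{81}\Big)^2\sum_{i=j+1}^{m-1}\frac{T}{n_j+\dots+n_i}.$$
Let $h=\lfloor m/2\rfloor$. Average over $j=0,\dots,h-1$, keeping the terms $i=j+k$ with $1\le k\le h$. Since $\sum_j(n_j+\dots+n_{j+k})\le(k+1)n$, Jensen's inequality yields
$$\delta^2\gtrsim\frac{Th}{n}\sum_{k=1}^h\frac1{k+1}.$$
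Hence $n\gtrsim mT\log m/\delta^2$. Comparison with (4.8) completes the proof. □

## 4.6 Proof of Proposition 3.1

We use the Euclidean case of [18, Theorem 2.1]. If $\xi_1,\dots,\xi_N$ are independent centered vectors with $\mathbb E\exp(\|\xi_i\|^2/\sigma^2)\le e$, then for $u\ge0$,
$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|>\sqrt2(1+u)\sigma\sqrt N\Big)\le e^{-u^2/3}.$$

Number the links in order of creation. Let $\sigma_i$ be the length of link $i$ divided by the square root of its number of seeds. Its endpoints and sample size are fixed before its seeds are drawn. Apply the inequality conditionally, with failure probability $\eta/(2i^2)$. With probability at least $1-\eta$, every link $i$ then has error $\lesssim\sigma_i\sqrt{\log(2i/\eta)}$.

The path at time $t$ has $O(H_t)$ links, and $O(tH_t)$ links exist by then. Step 2 of Section 4.2 shows that $\sum\sigma_i^2\le\delta^2$ along every realized path. The triangle inequality and the Cauchy–Schwarz inequality give the claim. □

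# Chapter 5. Conclusion and Future Work

With hindsight, the cost of recycling has order $S^2/\delta^2+T$. With a causal plan and the worst order, it has order $\gamma^2/\delta^2+T$. For each fixed Hölder exponent $\beta<1$, one causal algorithm is within a constant factor of the minimax cost with hindsight on every trajectory. For Lipschitz noise, the worst-case price of causality is $\Theta(\log T)$ among planned estimators.

For causal estimators that adapt their sampling to the observed values, we have not determined the exact price at $\beta=1$. Our bounds place it between the orders $\log\log T$ and $\log T$.

The lower bounds use only the variance information in Assumption 2.1, and they allow evaluations only at the iterates. They do not exclude gains from smoothness in $\epsilon$, as in quasi-Monte Carlo, or from evaluations off the trajectory. Finally, this work is theoretical. Algorithm 1 has large constants and stores past iterates, and a practical version remains to be designed and tested.
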